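\documentclass[12pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\IP}{\operatorname{IP}}
\newcommand{\ve}[1]{\mathbf{#1}}

\begin{document}
\title{Matroids of bounded spread and a~row-invariant dichotomy for~integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a proved that integer programming is fixed parameter tractable
when parameterized by the largest entry of the constraint matrix and the branch-depth of its column matroid,
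and they observed that branch-width does not suffice.
We determine exactly which minor-closed conditions on the column matroid lead to tractability.
If a minor-closed class of matroids contains one of five explicit families,
then integer programming over the class is \NP-hard for matrices with entries of absolute value at most six.
Over every other minor-closed class, it is fixed parameter tractable when parameterized by the largest entry.

The positive part follows from an algorithm with a single row-invariant parameter:
the least~$t$ such that every set of columns of nullity~$t$ supports a non-zero integer kernel vector of $\ell_1$-norm at most~$t$.
This parameter is bounded for programs of fixed dimension and for $n$-fold, tree-fold, two-stage and $4$-block programs,
regardless of the basis in which their equations are written.
\end{abstract}

\section{Introduction}
\label{sec:intro}

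Low dimension and block structure are two of the main reasons for an integer program to be efficiently solvable.
The first goes back to Lenstra~\cite{Len83} and Kannan~\cite{Kan87}.
The second is captured by the algorithms for constraint matrices with small entries and small tree-depth~\cite{KouLO18,EisHKKLO19}.
The two have recently been brought together.
After work on programs with large entries in a few columns~\cite{CslKLPP24,Lig26},
Kouteck\'y, Lassota and Ligthart~\cite{KouLL26} showed that a bounded number of arbitrary columns
can be added to a matrix with small entries and small dual tree-depth without losing fixed parameter tractability.
This includes $4$-block programs, for which see also Jansen, Ohnesorge and Wambsganz~\cite{JanOW26}.

Block structure is a property of one particular system of equations, and row operations can destroy it.
Chan, Cooper, Kouteck\'y, Kr\'al' and Pek\'arkov\'a~\cite{ChaCKKP22} therefore turned to the column matroid,
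which row operations preserve.
They proved that integer programming is fixed parameter tractable when parameterized by the largest entry and
by the branch-depth of this matroid in the sense of~\cite{KarKLM17}, a parameter now also called contraction$^*$-depth.
They also pointed out that the problem is \NP-hard for small entries and bounded branch-width.
Bria\'nski, Kouteck\'y, Kr\'al', Pek\'arkov\'a and Schr\"oder~\cite{BriKKPS24} then replaced
the two parameters by the largest $\ell_1$-norm of a circuit of the matrix.

These results leave open where tractability ends.
Branch-depth is not the boundary, since it is unbounded on matrices with a one-dimensional kernel.
The known hardness results, such as those in~\cite{DvoEGKO17,EibGKOPW19}, concern particular patterns of non-zero entries.
The natural question behind~\cite{ChaCKKP22} is thus the following:
\emph{which properties of the column matroid make integer programs with small entries tractable?}
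We answer it for all properties that are closed under taking minors,
as bounded branch-depth, bounded branch-width and bounded nullity are.
Our results are the following.
\begin{itemize}
\item Integer programming over a minor-closed class of matroids is either
      fixed parameter tractable when parameterized by the largest entry, or \NP-hard for entries between $-6$ and~$6$.
      The second case occurs when the class contains one of five families, and
      the first when a parameter that we call \emph{spread} is bounded on the class (Theorem~\ref{thm:main}).
\item Integer programming is fixed parameter tractable whenever every set of columns of large nullity
      supports a short integer vector of the kernel (Theorem~\ref{thm:alg}).
      No bound on the entries and no decomposition of the matrix are needed.
\item If the entries are unrestricted, then fixed dimension is the only minor-closed reason for tractability (Theorem~\ref{thm:large}).
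\end{itemize}
In particular, unless $\mathsf{P}=\NP$, any minor-monotone matroid parameter that can replace branch-depth
in the theorem of Chan et al.\ bounds the spread.
So spread is the most permissive parameter of this kind.

The classification concerns properties of the matroid together with the size of the entries.
Total unimodularity and the structure of multi-stage stochastic programs are not such properties,
since they also restrict the numbers that appear in a suitable representation.
The same holds for conditions on subdeterminants or on the imbalance of circuits, see e.g.~\cite{Shi26}.

\subsection{Statement of integer programming results}

We consider programs of the form
\begin{equation}
\label{IP}
\min\left\{f(\ve x)\mid A\ve x=\ve b,\ \ve l\le\ve x\le\ve u,\ \ve x\in\ZZ^n\right\},
\end{equation}
where $A$ is an integer matrix, $\ve b$, $\ve l$ and $\ve u$ are integer vectors, and
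$f$ is a separable convex function, given by an oracle, whose values on the box have polynomial encoding length.
We write $M(A)$ for the column matroid of~$A$ and $\|A\|_\infty$ for the largest absolute value of an entry.
For a class $\MM$ of matroids, $\IP(\MM)$ is the problem \eqref{IP} restricted to instances with $M(A)\in\MM$.

The \emph{nullity} of a set in a matroid is its size minus its rank.
The \emph{spread} of a matroid~$M$ is the largest~$t$ such that some component of~$M$ has a minor
with nullity at least~$t$ and with no circuit of at most $t$ elements.
Spread does not increase when taking minors.
It is at most the nullity of~$M$.
It is also at most $2^d$ if $M$ has branch-depth~$d$, since circuits then have at most $2^d$ elements~\cite{KarKLM17}.

The five families are the following; formal definitions are in Section~\ref{sec:notation}.
\begin{itemize}
\item The \emph{uniform matroids} $U_{n,2n}$.
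\item The \emph{thetas} $\Theta_n$, the cycle matroids of an edge together with $n$ internally disjoint paths of length~$n$ between its ends.
\item The \emph{flowers} $L_n$, the cycle matroids of a cycle of length $n+1$ in which $n$ edges receive a new path of length~$n$ between their ends.
\item The \emph{fans} $F_n$, the duals of the cycle matroids of a path of length~$n$ together with a vertex adjacent to all of its vertices.
\item The \emph{pencils} $P_n$, the duals of the matroids of rank $n+1$ formed by a point and $n$ lines through it, with $n$ further points on each line.
\end{itemize}

\begin{theorem}
\label{thm:main}
Let $\MM$ be a minor-closed class of matroids. Exactly one of the following holds.
\begin{enumerate}
\item The spread is bounded on~$\MM$. In this case, $\IP(\MM)$ is fixed parameter tractable when parameterized by $\|A\|_\infty$.
\item The class $\MM$ contains all uniform matroids, all thetas, all flowers, all fans or all pencils.
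      In this case, it is \NP-hard to decide the feasibility of instances of $\IP(\MM)$ with $\|A\|_\infty\le 6$.
\end{enumerate}
\end{theorem}

The algorithm behind the first case works under a weaker, arithmetic assumption.
A vector is \emph{$g$-short} if it is a non-zero integer vector with $\ell_1$-norm at most~$g$.
A matrix~$A$ is \emph{$(k,g)$-tame} if every set of columns with nullity at least~$k$
contains the support of a $g$-short vector of $\ker A$.
This property depends only on the kernel of~$A$.

\begin{theorem}
\label{thm:alg}
There exists a fixed parameter algorithm, parameterized by $k$ and~$g$,
that either solves a given program \eqref{IP} or correctly reports that its constraint matrix is not $(k,g)$-tame.
\end{theorem}

Every matrix with nullity smaller than~$k$ is $(k,1)$-tame, which is the setting of Lenstra's theorem.
The case $k=1$ is the setting of~\cite{BriKKPS24}.
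If $B$ has bounded dual tree-depth and bounded entries, then its circuits have bounded $\ell_1$-norm~\cite{KouLO18}.
Hence, adding $p$ arbitrary columns to~$B$ gives a $(p+1,g)$-tame matrix for a bounded~$g$.
This covers $n$-fold, tree-fold, two-stage and $4$-block programs, and all programs row-equivalent to them.
A tame matrix need not be row-equivalent to a matrix of this form.
For example, the equations stating that $n$ disjoint blocks of $n$ variables have equal sums form a $(2,2)$-tame matrix,
and a circuit with $n$ elements survives the deletion of any $n-1$ columns.

Our contribution to Theorem~\ref{thm:alg} is to find a block structure in every tame matrix.
We show that the kernel has a subspace of codimension smaller than~$k$ whose circuits are all short.
After adding fewer than $k$ new variables, the preconditioner of~\cite{ChaCKKP22} and the algorithm of~\cite{KouLL26} apply.

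The last result concerns matrices with arbitrary entries.

\begin{theorem}
\label{thm:large}
Let $\MM$ be a minor-closed class of matroids.
If the connected members of~$\MM$ have bounded nullity, then $\IP(\MM)$ is solvable in polynomial time.
Otherwise, it is \NP-hard.
\end{theorem}

Several of our tools have predecessors.
The covering argument in Lemma~\ref{lm:packing} is of the kind used by Geelen and Kabell~\cite{GeeK09}
in their Erd\H os--P\'osa theorem for matroid circuits.
An Erd\H os--P\'osa theorem with low-rank perturbations in place of hitting sets
was proved for binary matroids by Campbell et al.~\cite{CamGHKMOW25}.
Gollin, Hendrey, Mayhew and Oum~\cite{GolHMO21} obtained fans from induced paths in fundamental graphs, as we do.
Encoding large coefficients by repeated doubling is standard, see e.g.~\cite{DvoEGKO17},
and the reduction for flowers is in the spirit of Lagarias~\cite{Lag85}.
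The reduction for uniform matroids masks the doubled variables, in a way suggested by lattice trapdoors~\cite{MicP12},
and its analysis adapts the greedy basis argument of Gabizon and Raz~\cite{GabR08}.

\subsection{Structure of the paper}

Section~\ref{sec:notation} fixes notation and states the results that we use.
In Section~\ref{sec:minors}, we show that a matroid with large spread has a large member of one of the five families as a minor.
Section~\ref{sec:tame} describes the kernels of tame matrices, and Section~\ref{sec:alg} derives Theorem~\ref{thm:alg}.
Hardness is proved in Section~\ref{sec:hard} for four of the families and in Section~\ref{sec:uniform} for uniform matroids.
Theorems~\ref{thm:main} and~\ref{thm:large} are assembled in Section~\ref{sec:dich}.

\section{Notation}
\label{sec:notation}

We follow Oxley~\cite{Oxl11} for matroid terminology.
We write $r$ for the rank function, $\cl$ for the closure and $M^*$ for the dual of~$M$.
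Sets are \emph{skew} if the rank of their union is the sum of their ranks.

Let $W$ be a subspace of $\QQ^E$. For $X\subseteq E$, we write $W[X]$ for the space of vectors of~$W$ with support contained in~$X$.
A \emph{circuit vector} of~$W$ is a non-zero integer vector of~$W$ with inclusion-wise minimal support and coprime entries.
The space~$W$ is \emph{$(k,g)$-tame} if every $W[X]$ of dimension at least~$k$ contains a $g$-short vector.
If $W=\ker A$, then $\dim W[X]$ is the nullity of~$X$ in $M(A)$, so this agrees with the definition for matrices.

Each variable of the system $A\ve x=\ve 0$ is a linear form on $\ker A$, and these forms represent the dual matroid $M(A)^*$.
It is convenient to define our families in this way.
Let $x_0,\ldots,x_n$ be linearly independent forms, where $n\ge 2$, and let $i$ and $j$ range over $\{1,\ldots,n\}$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Matroid & Forms representing it\\
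\hline
$\Theta_n^*$ & $x_1+\cdots+x_n$, and $n$ copies of each $x_i$\\
$L_n^*$ & $x_0$, all $x_0-x_i$, and $n$ copies of each $x_i$\\
$F_n^*$ & $x_0,\ldots,x_n$, and all $x_{i-1}-x_i$\\
$P_n^*$ & $x_0$, and all $x_i+jx_0$\\
\hline
\end{tabular}
\end{center}
The matroid $U_{n,2n}$ is self-dual. In each of the five families, every member is connected and is a minor of the next one.

Let $N$ be a matroid on~$E$ with a basis~$B$.
The \emph{fundamental graph}~$G$ of~$N$ with respect to~$B$ is the bipartite graph with parts $B$ and $E\setminus B$
in which each $e\notin B$ is adjacent to the other elements of its fundamental circuit.
We use three standard facts, see~\cite{Oxl11} and~\cite[Chapter 39]{Sch03}.
\begin{itemize}
\item[(F1)] The matroid $N$ is connected if and only if $G$ is.
      For $Z\subseteq E$, contracting $B\setminus Z$ and deleting all other elements outside~$Z$
      gives a minor $N\langle Z\rangle$ with the basis $B\cap Z$ and the fundamental graph $G[Z]$.
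\item[(F2)] If $B'$ is a basis, then the subgraph of~$G$ induced by the symmetric difference of $B$ and $B'$ has a perfect matching.
      If this subgraph has exactly one perfect matching, then $B'$ is a basis.
\item[(F3)] Consequently, if $G$ is a forest, then $G$ and $B$ determine~$N$.
      In this case, $N$ is represented by independent forms for~$B$ and, for each $e\notin B$,
      any combination of the neighbors of~$e$ with non-zero coefficients.
\end{itemize}

A \emph{spider} is a tree formed by paths of the same positive length, its \emph{legs}, that share one end, its \emph{center}.
Take the forms $x_i$ as the basis.
The fundamental graph of $F_n^*$ is then a path with $2n+1$ vertices and both ends in the basis.
The fundamental graphs of $\Theta_n^*$ and $L_n^*$ arise from spiders with $n$ legs of length two and three, respectively,
whose leaves are outside the basis, by replacing each leaf with $n-1$ leaves.

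\begin{lemma}
\label{lm:shorten}
Suppose that the fundamental graph of~$N$ is a tree, and that $e\notin B$ has exactly two neighbors $b$ and~$b'$.
Then $N$ has a minor whose fundamental graph is obtained by contracting the path $b,e,b'$ to a single vertex of the basis.
\end{lemma}

\begin{proof}
By (F3), we can represent $e$ by $b-b'$. Contracting $e$ identifies the forms $b$ and~$b'$, and we then delete~$b'$.
No cancellation occurs, since no other vertex is adjacent to both $b$ and~$b'$.
\end{proof}

\begin{lemma}
\label{lm:lines}
Let $N$ be a loopless matroid of rank $n+1$ whose ground set is the union of sets $Y_1,\ldots,Y_n$ of rank two with a common element~$v$.
Then $N$ is determined by its restrictions to $Y_1,\ldots,Y_n$.
\end{lemma}

\begin{proof}
The matroid $N/v$ has rank~$n$ and is covered by $n$ sets of rank one, so these sets are skew.
Consider a set $X$, and let $s$ be the number of indices~$i$ with $X\cap Y_i\not\subseteq\cl(v)$. Then $r(X\cup\{v\})=s+1$.
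If $v\in\cl(X\cap Y_i)$ for some~$i$, then $r(X)=s+1$.
Otherwise, each $X\cap Y_i$ has rank at most one and avoids $\cl(v)$, and so $r(X)=s$.
\end{proof}

The \emph{dual tree-depth} of a matrix is the tree-depth of the graph on its rows
in which two rows are adjacent if they have non-zero entries in a common column.
We use the following three results. The second is stated in a weakened form.

\begin{theorem}[{\cite[Theorem 5]{BriKKPS24} and \cite[Theorem 1]{ChaCKKP22}}]
\label{thm:circuits}
If every circuit vector of $\ker A\neq\{\ve 0\}$ has $\ell_1$-norm at most~$h$, then the branch-depth of $M(A)$ is at most~$h^2$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{ChaCKKP22}}]
\label{thm:precond}
There is a polynomial time algorithm that, given an integer matrix~$A$ and an integer~$d$,
either reports that the branch-depth of $M(A)$ exceeds~$d$, or
outputs a row-equivalent rational matrix with dual tree-depth at most $4^d$
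whose numerators and denominators are bounded by a computable function of $d$ and $\|A\|_\infty$.
\end{theorem}

\begin{theorem}[\cite{KouLL26}]
\label{thm:kll}
Programs \eqref{IP} with a constraint matrix $(B\mid C)$, where $C$ is an arbitrary integer matrix with $p$ columns,
are fixed parameter tractable when parameterized by~$p$, the dual tree-depth of~$B$ and $\|B\|_\infty$.
\end{theorem}

\section{Unavoidable minors}
\label{sec:minors}

The aim of this section is Theorem~\ref{thm:minors}, which holds for all matroids, representable or not.
We work with the dual matroid, in which large spread means a minor with large rank and no small cocircuit.
The first lemma turns such a minor into many large parallel classes.

\begin{lemma}
\label{lm:packing}
For all $n\ge 2$ and $q,s\ge 1$, there exists~$t$ with the following property.
Every matroid with rank at least~$t$ and no cocircuit of at most $t$ elements
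has a minor isomorphic to $U_{n,2n}$ or to the direct sum of $q$ copies of $U_{1,s}$.
\end{lemma}

\begin{proof}
Set $\rho=qn^2$. By Ramsey's theorem, there is $R$ such that any $R$ elements of a matroid of rank~$\rho$
include $\rho+n$ elements among which the independence of a subset depends only on its size.
Set $t=\max\{\rho,nsR^n\}$.
Contraction creates no new cocircuits, so it suffices to treat a matroid~$N$ of rank exactly~$\rho$
with no cocircuit of at most $t$ elements. Assume that $N$ has no $U_{n,2n}$-minor.

Let $Z$ be a maximal set whose subsets of size at most~$n$ are all independent.
If $|Z|\ge R$, then $N$ has a uniform restriction with $\rho+n$ elements and rank between $n$ and~$\rho$,
which has a $U_{n,2n}$-minor. Hence, $|Z|<R$.
By maximality, every element of~$N$ is in the closure of at most $n-1$ elements of~$Z$.
So $N$ is covered by at most $R^n$ sets of rank smaller than~$n$.

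From each of these sets, repeatedly remove a cocircuit of the restriction to the current set that has fewer than $s$ elements,
for as long as one exists.
Each removal lowers the rank, so at most $ns$ elements are removed from each set.
Let $Y_1,\ldots,Y_m$ be the resulting sets.
Their union misses at most $t$ elements, so its complement contains no cocircuit, and the union is spanning.
Moreover, removing fewer than $s$ elements from $Y_i$ does not change its closure.

We next find a flat~$C$ such that $q$ of the sets $Y_i\setminus C$ are non-empty and skew in $N/C$.
Start with $C=\cl(\emptyset)$, and choose a maximal family of non-empty sets $Y_i\setminus C$ that are skew in $N/C$.
If it has fewer than $q$ members, replace $C$ with the closure of the union of $C$ and these members, and repeat.
Each replacement increases $r(C)$ by less than $qn$.
By the maximality of the family, it also lowers the rank in $N/C$ of every non-empty set $Y_i\setminus C$.
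After $n$ replacements, $C$ would contain all the sets $Y_i$ while $r(C)<\rho$, which is impossible.
So the flat $C$ exists.

The restriction of $N/C$ to the $q$ skew sets is the direct sum of its restrictions to the individual sets.
Each summand has positive rank, and its rank is not lowered by removing fewer than $s$ elements.
Contracting a hyperplane in each summand therefore leaves $q$ skew parallel classes, each with at least $s$ elements.
\end{proof}

The minor given by Lemma~\ref{lm:packing} need not be connected.
To see how its parts are linked in the original matroid, we use the following lemma.

\begin{lemma}
\label{lm:spider}
Let $m\ge 2$, let $G$ be a connected bipartite graph with diameter at most~$D$, and let $Q$ be a set of more than $(D+1)m^D$ vertices.
Then $G$ contains an induced spider with $m$ legs whose leaves belong to~$Q$.
\end{lemma}

\begin{proof}
Split the vertices into layers according to their distance from a fixed vertex. Each layer is an independent set.
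Some layer $h\ge 1$ contains at least $m^h$ vertices of~$Q$.
For $j=h,h-1,\ldots$, we maintain at least $m^j$ disjoint paths with no edges between them,
each having one vertex in each of the layers $j,\ldots,h$ and ending in~$Q$.
The \emph{top} of such a path is its vertex in layer~$j$.

If a vertex of layer $j-1$ is adjacent to $m$ tops, then it is the center of the required spider.
This happens at the latest for $j=1$.
Otherwise, take a minimal subset of layer $j-1$ that contains a neighbor of every top.
It has at least $m^{j-1}$ vertices, and each of them is the only neighbor in the subset of some top.
Extend the paths with these tops by the corresponding vertices, and discard the other paths.
\end{proof}

\begin{theorem}
\label{thm:minors}
For every $n\ge 2$, there exists~$t$ such that every matroid with spread at least~$t$
has a minor isomorphic to $U_{n,2n}$, $\Theta_n$, $L_n$, $F_n$ or $P_n$.
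\end{theorem}

\begin{proof}
Set $D=m=2n$, $q=(D+1)m^D+1$, $\kappa=q(D+1)$ and $s=\kappa+n^22^\kappa$, and let $t$ be given by Lemma~\ref{lm:packing}.
Let $N$ be the dual of a component witnessing that the spread is at least~$t$.
Then $N$ is connected and has a minor with rank at least~$t$ and no cocircuit of at most $t$ elements.
Assume that $N$ has neither $U_{n,2n}$ nor $F_n^*$ as a minor.

By Lemma~\ref{lm:packing}, $N$ has a minor that is the direct sum of parallel classes $Q_1,\ldots,Q_q$ of size~$s$.
We can assume that it arises by contracting an independent set~$C$ and deleting a coindependent set.
Choose $b_i\in Q_i$. Then $B=C\cup\{b_1,\ldots,b_q\}$ is a basis of~$N$; let $G$ be its fundamental graph.
Every element of $Q_i\setminus\{b_i\}$ is adjacent to $b_i$ and to no $b_j$ with $j\neq i$.

An induced path with $2n+1$ edges contains a path with $2n$ edges and both ends in~$B$,
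which gives an $F_n^*$-minor by (F1) and (F3).
So every connected induced subgraph of~$G$ has diameter at most~$D$.
Let $K$ be the vertex set of a union of shortest paths from $b_1$ to $b_2,\ldots,b_q$.
Then $G[K]$ is connected and $|K|\le\kappa$.
By the choice of~$s$, there is a set $Q'_i\subseteq Q_i\setminus K$ of $n^2$ elements that have the same neighbors in~$K$.
Choose $p_i\in Q'_i$.
The subgraph induced by $K\cup\{p_1,\ldots,p_q\}$ is connected.
By Lemma~\ref{lm:spider}, it contains an induced spider with $m$ legs, and we can assume that its leaves are $p_1,\ldots,p_m$.
Let $v$ be its center and $h$ the length of its legs.

Suppose first that $h\ge 2$.
All vertices of the spider that belong to~$B$ lie in~$K$.
Hence, the spider and the sets $Q'_1,\ldots,Q'_m$ induce the tree obtained from the spider
by replacing each leaf $p_i$ with the $n^2$ leaves in~$Q'_i$.
Consider the minor of~$N$ with this fundamental graph.
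Using Lemma~\ref{lm:shorten}, we repeatedly shorten each leg by two edges until its length is two or three.
In the first case, the resulting tree contains the fundamental graph of $\Theta_n^*$ as an induced subgraph,
and in the second case that of $L_n^*$, with the correct side in the basis.
By (F1) and (F3), $N$ has the corresponding minor.

Suppose now that $h=1$.
The center $v$ is adjacent to both $p_1$ and~$p_2$, so it belongs to~$C$.
Let $Z$ consist of $v$, $b_1,\ldots,b_m$ and the sets $Q'_1,\ldots,Q'_m$.
In the minor $N\langle Z\rangle$, every $e\in Q'_i$ forms a circuit with $v$ and~$b_i$.
So $Q'_i$ lies on the line spanned by $v$ and~$b_i$, and none of its elements is parallel to $v$ or to~$b_i$.
Among the $n^2$ elements of $Q'_i$, some $n$ are pairwise parallel or some $n$ are pairwise non-parallel.
One of these outcomes occurs for $n$ indices~$i$.
If it is the first, restrict $N\langle Z\rangle$ to~$v$ and, for these indices, to $b_i$ and the $n$ parallel elements.
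If it is the second, restrict it to~$v$ and the $n$ non-parallel elements for these indices.
By Lemma~\ref{lm:lines}, the restriction is isomorphic to $L_n^*$ or to $P_n^*$, respectively.
\end{proof}

\begin{proposition}
\label{prop:families}
The spread is unbounded on each of the five families.
\end{proposition}

\begin{proof}
The matroid $U_{n,2n}$ has nullity~$n$ and its circuits have $n+1$ elements.
For the other families, it suffices to find $n$ skew parallel classes with at least $n$ elements each in a minor of the dual.
In $\Theta_n^*$, delete the sum. In $L_n^*$ and $P_n^*$, contract $x_0$.
In $F_{n^2-1}^*$, delete the forms $x_{i-1}-x_i$ with $i$ divisible by~$n$, and contract the other differences.
\end{proof}

\section{Structure of tame spaces}
\label{sec:tame}

In this section, we show that a tame space has a subspace of small codimension whose circuit vectors are all short.
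It is not enough to take the span of all short vectors:
the cycle space of a fan is spanned by short vectors and still has long circuits.
We start with two lemmas, the first of which is a form of Cramer's rule.

\begin{lemma}
\label{lm:cramer}
If $r$ integer vectors with $\ell_1$-norm at most $H\ge 1$ are linearly dependent,
then they have a non-trivial dependency with integer coefficients of absolute value at most~$H^r$.
\end{lemma}

\begin{proof}
A minimal dependent subset has a dependency whose coefficients are, up to sign, subdeterminants of the matrix formed by the vectors.
A determinant is at most the product of the $\ell_1$-norms of its columns in absolute value.
\end{proof}

We write $\varphi(g)$ for $g^2\cdot g!$.

\begin{lemma}
\label{lm:project}
Let $W\subseteq\QQ^E$ be a subspace and $X\subseteq E$.
Suppose that for every $e\notin X$, the space $W[X\cup\{e\}]$ contains a $g$-short vector $\ve v_e$ with $\ve v_e(e)\neq 0$.
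Then
\[\pi(\ve w)=\ve w-\sum_{e\notin X}\frac{\ve w(e)}{\ve v_e(e)}\,\ve v_e\]
defines a linear projection of~$W$ onto $W[X]$ whose kernel is spanned by the vectors $\ve v_e$.
If $\ve w$ is $g$-short, then $g!\,\pi(\ve w)$ is an integer vector with $\ell_1$-norm at most $\varphi(g)$.
\end{lemma}

\begin{proof}
The vector $\pi(\ve w)$ vanishes outside~$X$, the map $\pi$ fixes $W[X]$, and $\pi(\ve v_e)=\ve 0$. This gives the first claim.
For the second, each $\ve v_e(e)$ divides $g!$.
Moreover, $\pi$ replaces the entry $\ve w(e)$ with a vector of $\ell_1$-norm at most $g|\ve w(e)|$,
so $\|\pi(\ve w)\|_1\le g\|\ve w\|_1\le g^2$.
\end{proof}

For positive integers $k$ and $g$, set
\[g'=kg\,\varphi(g)^k\qquad\mbox{and}\qquad h(k,g)=2k\,\varphi(g')^{2k}.\]

\begin{theorem}
\label{thm:subspace}
Let $W\subseteq\QQ^E$ be a $(k,g)$-tame space, and let $X$ be a maximal set such that $W[X]$ contains no $g$-short vector.
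For each $e\notin X$, choose a $g$-short vector $\ve v_e\in W[X\cup\{e\}]$, and let $W_0$ be the span of these vectors.
Then $W_0$ has codimension smaller than~$k$ in~$W$, and every circuit vector of~$W_0$ has $\ell_1$-norm at most $h(k,g)$.
\end{theorem}

\begin{proof}
Since $W[X]$ has no $g$-short vector, we have $\dim W[X]<k$ and $\ve v_e(e)\neq 0$ for all $e\notin X$.
Let $\pi$ be the projection from Lemma~\ref{lm:project}.
Its kernel is $W_0$ and its image is $W[X]$, which gives the bound on the codimension.

We first show that $W_0$ is $(2k,g')$-tame. Let $Y$ be a set with $\dim W_0[Y]\ge 2k$.
Starting with $Y_1=Y$, choose for $j=1,\ldots,k$ a $g$-short vector $\ve w_j\in W[Y_j]$,
and obtain $Y_{j+1}$ from $Y_j$ by removing one element of the support of~$\ve w_j$.
This is possible because $\dim W[Y_j]\ge 2k-j+1>k$.
The vectors $\ve w_1,\ldots,\ve w_k$ are linearly independent by construction.
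The integer vectors $g!\,\pi(\ve w_j)$ lie in $W[X]$, so they are dependent.
By Lemmas~\ref{lm:cramer} and~\ref{lm:project}, they have a dependency with integer coefficients $\alpha_j$
of absolute value at most $\varphi(g)^k$.
The vector $\sum_j\alpha_j\ve w_j$ is non-zero, lies in the kernel of~$\pi$, and has its support in~$Y$.
So it is a $g'$-short vector of $W_0[Y]$.

Now let $\ve z$ be a circuit vector of $W_0$ with support~$Z$. We can assume that $\|\ve z\|_1>g'$, as $g'\le h(k,g)$.
The integer vectors of $W_0[Z]$ are the integer multiples of~$\ve z$, so none of them is $g'$-short.
Extend $Z$ to a maximal set~$Y$ such that $W_0[Y]$ contains no $g'$-short vector. Then $\dim W_0[Y]<2k$.
By the maximality of~$Y$, Lemma~\ref{lm:project} applies to $W_0$, $Y$ and~$g'$, and it gives a projection of $W_0$ onto $W_0[Y]$.
The space $W_0$ is spanned by the vectors $\ve v_e$, which are $g'$-short.
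Their images therefore span $W_0[Y]$, and so $W_0[Y]$ has a basis of $r<2k$ integer vectors with $\ell_1$-norm at most $\varphi(g')$.

Since $\ve z\in W_0[Y]$, the restrictions of these basis vectors to $E\setminus Z$ are dependent.
By Lemma~\ref{lm:cramer}, some non-trivial integer combination of the basis vectors
with coefficients of absolute value at most $\varphi(g')^r$ vanishes outside~$Z$.
This combination is a non-zero integer multiple of~$\ve z$. Hence, $\|\ve z\|_1\le r\varphi(g')^{r+1}\le h(k,g)$.
\end{proof}

Theorem~\ref{thm:subspace} characterizes tameness up to the values of the parameters.
Indeed, suppose that $W$ has a subspace $W_0$ of codimension smaller than~$k$ whose circuit vectors are $g$-short.
Then every $W[X]$ of dimension at least~$k$ meets $W_0$ non-trivially, and so it contains one of these circuit vectors.

\section{Algorithm for integer programming}
\label{sec:alg}

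We now turn Theorem~\ref{thm:subspace} into an algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $W=\ker A$ and $h=h(k,g)$. The algorithm has three steps.

\emph{Finding the subspace.}
We start with $X=\emptyset$ and scan the columns, keeping $\dim W[X]<k$.
For the current column~$e$, the space $W[X\cup\{e\}]$ has dimension at most~$k$.
Its vectors are therefore determined by at most $k$ coordinates, which can be found by Gaussian elimination.
Trying the at most $(2g+1)^k$ possible values of these coordinates decides whether the space contains a $g$-short vector.
If it does, we store one as~$\ve v_e$. If it does not, we add $e$ to~$X$;
should $\dim W[X]$ reach~$k$, we report that $A$ is not $(k,g)$-tame.
If the scan finishes, then $X$ and the vectors $\ve v_e$ are as in Theorem~\ref{thm:subspace}.
By Lemma~\ref{lm:project}, their span $W_0$ has codimension $p<k$ in~$W$, whether or not $A$ is tame.

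\emph{Finding a sparse matrix.}
We compute an integer matrix~$B$ with $\ker B=W_0$ whose dual tree-depth and entries are bounded in terms of~$h$.
If $W_0=\{\ve 0\}$, we take the identity matrix.
Otherwise, we compute a matrix in reduced row echelon form with kernel~$W_0$.
Each of its non-zero entries other than the pivots is, up to sign, a ratio of two entries of a circuit vector of~$W_0$.
If $A$ is $(k,g)$-tame, then Theorem~\ref{thm:subspace} shows that multiplying this matrix by $h!$
gives an integer matrix with entries of absolute value at most $h\cdot h!$.
By Theorem~\ref{thm:circuits}, its column matroid has branch-depth at most~$h^2$.
We check the condition on the entries and apply Theorem~\ref{thm:precond} with $d=h^2$.
If either fails, we report that $A$ is not $(k,g)$-tame.
Otherwise, we obtain $B$ by multiplying the output by a common denominator of its entries, which is bounded in terms of~$h$.

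\emph{Reformulating the program.}
Using the Hermite normal form~\cite{Sch86}, we either find that $A\ve x=\ve b$ has no integer solution,
in which case the program is infeasible, or compute an integer solution $\ve x_0$ and a basis of the lattice $\Lambda=W\cap\ZZ^n$.
The lattice $B\Lambda$ has rank~$p$. We compute a basis of it and let $C$ be the matrix with this basis as its columns.
We claim that a vector $\ve x\in\ZZ^n$ satisfies $A\ve x=\ve b$ if and only if
\begin{equation}
\label{eq:reform}
B\ve x-C\ve y=B\ve x_0\qquad\mbox{for some $\ve y\in\ZZ^p$.}
\end{equation}
If $A\ve x=\ve b$, then $\ve x-\ve x_0\in\Lambda$ and \eqref{eq:reform} holds.
Conversely, \eqref{eq:reform} implies that $B(\ve x-\ve x_0)=B\ve w$ for some $\ve w\in\Lambda$.
Then $\ve x-\ve x_0-\ve w\in W_0\subseteq W$, and so $A\ve x=\ve b$.

The columns of~$C$ are independent, so $\ve y$ is an affine function of~$\ve x$.
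The bounds on~$\ve x$ thus give bounds on~$\ve y$ with polynomial encoding length.
We minimize $f(\ve x)$ subject to \eqref{eq:reform} and these bounds using Theorem~\ref{thm:kll}.
\end{proof}

\begin{corollary}
\label{cor:spread}
Integer programming is fixed parameter tractable when parameterized by the spread of $M(A)$ and $\|A\|_\infty$.
It is also fixed parameter tractable when parameterized by the largest nullity of a component of $M(A)$ alone.
\end{corollary}

\begin{proof}
We compute an integer solution $\ve x_0$ of $A\ve x=\ve b$, if there is one, and the components of $M(A)$.
The kernel of~$A$ is the direct sum of the kernels of the submatrices $A_K$ formed by the columns in the individual components~$K$.
Hence, the program splits into independent programs with the equations $A_K\ve x_K=A_K(\ve x_0)_K$.

Suppose that the spread is smaller than~$t$, and let $\Delta=\max\{1,\|A\|_\infty\}$.
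Every subset of a component~$K$ with nullity at least~$t$ contains a circuit with at most $t$ elements.
The entries of the corresponding circuit vector divide subdeterminants of~$A$ of order smaller than~$t$,
so its $\ell_1$-norm is at most $(t\Delta)^t$.
Thus, $A_K$ is $(t,(t\Delta)^t)$-tame.
If instead $K$ has nullity smaller than~$t$, then $A_K$ is $(t,1)$-tame.
In both cases, we run the algorithm of Theorem~\ref{thm:alg} with $k=g=1,2,\ldots$ until it solves the program.
\end{proof}

\section{Hardness for thetas, flowers, fans and pencils}
\label{sec:hard}

We reduce from two \NP-complete problems, see~\cite[Problems SP13 and AN2]{GarJ79}.
\textsc{Subset Sum} asks whether some of the positive integers $a_1,\ldots,a_c$ sum to~$b$.
\textsc{Simultaneous Incongruences} asks, for integers $b_i\ge 2$ and $0\le a_i<b_i$, $i=1,\ldots,c$,
whether some integer~$y$ satisfies $y\not\equiv a_i\pmod{b_i}$ for all~$i$.
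In the second problem, we can require that $0\le y\le b_1\cdots b_c$.

All our programs have homogeneous equations, and we only give the bounds that matter.
The other variables are linear functions of the bounded ones,
so they can be given redundant bounds with polynomial encoding length.

Large coefficients are removed as follows. Let $H$ be the largest absolute value of a coefficient and $\eta=\lfloor\log_2H\rfloor$.
To \emph{expand} a variable $x=x^{(0)}$, we add variables $x^{(1)},\ldots,x^{(\eta)}$ and the equations $x^{(h)}=2x^{(h-1)}$.
We then replace each term $ax$ in the original equations with a signed sum of the variables $x^{(h)}$,
according to the binary digits of~$|a|$.
This preserves feasibility, and it changes the dual matroid only by adding elements parallel to~$x$.
If all variables with a coefficient other than $0$ and $\pm1$ are expanded, then the resulting matrix satisfies $\|A\|_\infty\le 2$.

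\begin{lemma}
\label{lm:hardfour}
Let $\MM$ be the class of minors of thetas, of flowers, of fans or of pencils.
It is \NP-hard to decide the feasibility of instances of $\IP(\MM)$ with $\|A\|_\infty\le 3$.
\end{lemma}

\begin{proof}
\emph{Thetas.} We write \textsc{Subset Sum} as
\begin{equation}
\label{eq:subset}
s=a_1x_1+\cdots+a_cx_c,\qquad 0\le x_i\le 1,\qquad b\le s\le b,
\end{equation}
and expand the variables $x_i$.
The fundamental graph of the dual matroid with respect to $\{x_1,\ldots,x_c\}$
is an induced subgraph of that of $\Theta_n^*$ for large~$n$.
So the column matroid is a minor of a theta by (F1) and (F3).

\emph{Flowers.} We write \textsc{Simultaneous Incongruences} as
\begin{equation}
\label{eq:incong}
s_i=y-b_ix_i,\qquad a_i+1\le s_i\le a_i+b_i-1\qquad(i=1,\ldots,c),
\end{equation}
and expand the variables $x_i$.
In the same way, using the basis $\{y,x_1,\ldots,x_c\}$, the column matroid is a minor of a flower.

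\emph{Pencils.} We start with the program just constructed. Let $J_i$ be the set of positions of the non-zero binary digits of~$b_i$.
Choose signs $\sigma_{i,h}\in\{+1,-1\}$ for $h=0,\ldots,\eta$ that alternate along~$J_i$, starting with~$+1$.
We replace each variable $x_i^{(h)}$ with the variable $x_i^{(h)}+\sigma_{i,h}y$.
This is an invertible integer substitution that does not change $y$ and the variables~$s_i$, so it preserves feasibility.
Only the coefficients of~$y$ change. They have absolute value at most three in the doubling equations,
and at most two in the equations for~$s_i$.

Apart from~$y$, the forms are now $2^hx_i+\sigma_{i,h}y$ and $y-b_ix_i$. None of them is parallel to~$y$.
No two of them are parallel either. The only candidates are $y-b_ix_i$ and $2^hx_i+\sigma_{i,h}y$ with $b_i=2^h$,
and in that case $\sigma_{i,h}=+1$.
By Lemma~\ref{lm:lines}, the dual matroid is a restriction of $P_n^*$ for large~$n$.

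\emph{Fans.} We again reduce from \textsc{Simultaneous Incongruences}.
Each variable is now linked only to the previous one, so we pass $y$ along a path in the leading digits of the variables.
Let $\beta=16\max_ib_i$, $\kappa_0=1$ and $\kappa_i=\beta^{c-i}+1/b_i$ for $i=1,\ldots,c$.
We take integer variables $x_0=y$ and $x_1,\ldots,x_c$ with the constraints
\begin{equation}
\label{eq:fan}
\frac{a_i+1/2}{b_i}\le\frac{\kappa_i}{\kappa_{i-1}}\,x_{i-1}-x_i\le\frac{a_i+b_i-1/2}{b_i}\qquad(i=1,\ldots,c).
\end{equation}
Set $e_i=\kappa_iy-x_i$, so that $e_0=0$. The middle expression in \eqref{eq:fan} equals $e_i-e_{i-1}\kappa_i/\kappa_{i-1}$.
For $i\ge 1$, as $x_i$ ranges over the integers, $b_ie_i$ ranges over the integers congruent to~$y$ modulo~$b_i$.
The term $e_{i-1}\kappa_i/\kappa_{i-1}$ is zero for $i=1$.
If $i\ge 2$ and $|e_{i-1}|\le 2$, then its absolute value is at most $4/\beta\le 1/(4b_i)$.
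In both cases, the $i$-th constraint is equivalent to
\[a_i+1\le b_ie_i\le a_i+b_i-1,\]
which implies that $|e_i|\le 2$.
By induction on~$i$, an integer $y$ extends to a solution of \eqref{eq:fan} if and only if it satisfies all the incongruences.

After clearing denominators, the $i$-th constraint gives bounds on a new variable $s_i=\alpha_ix_{i-1}-\alpha'_ix_i$,
where $\alpha_i$ and $\alpha'_i$ are positive integers with polynomial encoding length.
We expand $x_0,\ldots,x_c$.
By (F3), the dual matroid is $F_c^*$ with elements added in parallel to $x_0,\ldots,x_c$.
It is obtained from a larger $F_n^*$ by splitting the forms $x_0,\ldots,x_n$ into $c+1$ intervals and
contracting the differences within each interval.
\end{proof}

The program for flowers is row-equivalent to the one with the equations \eqref{eq:incong} and $x_i^{(h)}=2^hx_i$.
The latter has primal tree-depth at most three.
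Hence, the theorem of Chan et al.\ has no analogue for the smallest primal tree-depth of a row-equivalent matrix.

\section{Hardness for uniform matroids}
\label{sec:uniform}

Expanding a variable creates parallel elements in the dual matroid, which a uniform matroid of rank at least two cannot have.
We therefore add to each new variable a sum of other variables, its \emph{mask}.
The masks must put all forms in general position while keeping the coefficients bounded.

\begin{lemma}
\label{lm:harduniform}
It is \NP-hard to decide the feasibility of programs \eqref{IP} such that $M(A)$ is uniform and $\|A\|_\infty\le 6$.
\end{lemma}

\begin{proof}
Consider an instance of \textsc{Subset Sum} with items $a_0,\ldots,a_{c-1}$ and target~$b$. Write
\[\prod_{a=1}^c(X-2^a)=\sum_{i=0}^cq_iX^i,\]
and note that $q_c=1$ and all $q_i$ are non-zero integers.
Let $Q=q_0\cdots q_{c-1}$ and $w_i=Qa_i/q_i$ for $i<c$.
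Let $H$ be the largest of the numbers $|q_i|$ and $|w_i|$, and set
\[\omega=2\lfloor\log_2H\rfloor+1\qquad\mbox{and}\qquad\Gamma=\lfloor c\log_2(cH)\rfloor+1.\]
Choose a prime $r$ between $8c\Gamma\omega$ and $16c\Gamma\omega$, and set $R=2cr\Gamma$.
The numbers $\omega$, $\Gamma$, $r$ and $R$ are bounded by a polynomial in the size of the instance.

\emph{The program.}
We call the integers $0,\ldots,4R-1$ \emph{positions}.
We take a variable $p_j$ for each position~$j$, variables $x_0,\ldots,x_{c-1}$, and the equations
\[\sum_{i=0}^cq_ip_{j+i}=0\quad(0\le j<4R-c)\qquad\mbox{and}\qquad p_i=w_ix_i\quad(0\le i<c).\]
We require that $p_i$ lies between $0$ and $w_i$ for $i<c$, and that $p_c=-Qb$.
The first condition says that $x_i\in\{0,1\}$.
The recurrence gives $p_c=-Q\sum_ia_ix_i$, and since $q_c=1$, it extends any integers $p_0,\ldots,p_{c-1}$ to an integer sequence.
So the program is feasible if and only if the instance of \textsc{Subset Sum} has a solution.
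The kernel has dimension~$c$, and it is parameterized by
\begin{equation}
\label{eq:param}
p_j=\sum_{a=1}^cy_a2^{aj},\qquad y_1,\ldots,y_c\in\QQ.
\end{equation}

We expand all variables. The variables $p_j$ are \emph{plain}, and all the others are \emph{auxiliary}.
Each variable is a multiple $2^hp_j$ or $2^hp_j/w_j$ of a plain variable, where $2^h\le H$, and we call $j$ its position.
There are at most $\omega$ auxiliary variables with any given position.
Each equation involves variables from at most $c+1$ consecutive positions, and its coefficients have absolute value at most two.

\emph{The masks.}
The multiples of~$\Gamma$ in $[0,R)$ are the \emph{low} positions, and those in $[3R,4R)$ are the \emph{high} positions.
We identify each of these two sets with $\{1,\ldots,2c\}\times\ZZ_r$.
For $\alpha,\beta\in\ZZ_r$, the \emph{line} with slope~$\alpha$ and intercept~$\beta$
is the set of the $2c$ pairs $(u,\alpha u+\beta)$.
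Two distinct lines share at most one point, and distinct lines with the same slope are disjoint.

There are at most $4R\omega\le r^2$ auxiliary variables.
We list them in the order of their positions and assign distinct lines to them consecutively,
with the lines ordered first by slope and then by intercept.
The \emph{mask} $\mu(z)$ of an auxiliary variable~$z$ is its line,
viewed as a set of high positions if the position of~$z$ is smaller than $2R$, and as a set of low positions otherwise.
We replace every auxiliary variable~$z$ with the variable
\[z+\sum_{j\in\mu(z)}p_j.\]
This invertible integer substitution fixes the plain variables, which carry all the relevant bounds. So it preserves feasibility.

The auxiliary variables of any one equation are among $(c+1)\omega\le r$ consecutive ones, so their lines have at most two slopes.
Hence, each position is in at most two of their masks.
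It follows that the new coefficients have absolute value at most $2+2\cdot 2=6$.

\emph{General position.}
It remains to show that the forms of any $c$ variables of the new program are linearly independent.
The dual matroid is then uniform of rank~$c$, and so $M(A)$ is uniform as well.

Fix $c$ variables. Write each as the combination of the variables $p_j$ described above,
multiplied by $w_j$ if this number occurs as a denominator.
We obtain an integer matrix~$S$ with $c$ rows, with columns indexed by the positions, and with $\|S\|_\infty\le H$.
The row of a plain variable is a unit vector.
The row of an auxiliary variable is non-zero exactly at its position and on its mask.
Each of the other $c-1$ rows is non-zero in at most two positions of this mask.
Since the mask has $2c$ positions, it contains a \emph{private} position, at which no other row is non-zero.
In particular, $S$ has rank~$c$.

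Let $T^*$ be the basis of the columns of~$S$ that the greedy algorithm selects when it scans the positions in increasing order.
We claim the following.
\begin{itemize}
\item[$(*)$] If $j\notin T^*$ and $j'\in T^*$ belongs to the fundamental circuit~$Z$ of the column~$j$, then $j-j'\ge\Gamma$.
\end{itemize}
By the greedy choice, $j$ is the largest element of~$Z$. Suppose that $j-j'<\Gamma$.
Then one of $j$ and~$j'$, call it $j_0$, is neither low nor high.
So the column $j_0$ is non-zero only in the rows of variables with position~$j_0$.
The column is not zero, since it lies in a circuit with at least two elements.
Any row that is non-zero in one column of~$Z$ is non-zero in another column of~$Z$.
Hence, all rows that are non-zero in the column~$j_0$ belong to auxiliary variables.

If $j_0<2R$, then the remaining non-zero entries of such a row are at high positions.
So $Z$ contains a high position and $j\ge 3R$. This contradicts $j<j_0+\Gamma<3R$.
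If $j_0\ge 2R$, then each of these rows has a private low position.
So the column $j_0$ is spanned by the columns in $[0,R)$, and thus by those in $T^*\cap[0,R)$.
It follows that $j_0\notin T^*$, so $j_0=j$, and that $j'<R$. This contradicts $j-j'<\Gamma\le R$, and $(*)$ is proved.

By \eqref{eq:param} and the Cauchy--Binet formula, the determinant of the $c$ forms in the coordinates $y_1,\ldots,y_c$ is
\begin{equation}
\label{eq:cb}
\sum_T\det(S_T)\,V_T,\qquad\mbox{where}\quad V_T=\prod_{i=1}^c2^{t_i}\prod_{i<i'}\left(2^{t_{i'}}-2^{t_i}\right).
\end{equation}
Here $T=\{t_1<\cdots<t_c\}$ ranges over the bases of the columns of~$S$, and $S_T$ is the corresponding submatrix.
The exponent of two in $V_T$ is $\nu(T)=\sum_i(c-i+1)t_i$.

Let $T^*=\{t^*_1<\cdots<t^*_c\}$, and let $T\neq T^*$ be another basis. The greedy choice gives $t_i\ge t^*_i$ for every~$i$.
By (F2), there is a bijection from $T\setminus T^*$ to $T^*\setminus T$ that maps each column into its fundamental circuit.
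Together with $(*)$, this gives $\sum_i(t_i-t^*_i)\ge\Gamma$, and hence $\nu(T)\ge\nu(T^*)+\Gamma$.
On the other hand, $0<|\det S_{T^*}|\le(cH)^c<2^\Gamma$.
So the term of \eqref{eq:cb} for $T^*$ is the only one that is not divisible by $2^{\nu(T^*)+\Gamma}$, and the sum is non-zero.
\end{proof}

\section{The dichotomies}
\label{sec:dich}

We can now prove the two classification theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the spread is bounded on~$\MM$, then $\MM$ contains none of the five families in full by Proposition~\ref{prop:families}.
In this case, $\IP(\MM)$ is fixed parameter tractable by Corollary~\ref{cor:spread}.

If the spread is unbounded, then Theorem~\ref{thm:minors} shows that $\MM$ contains infinitely many members of one of the five families.
Being minor-closed, it contains all members of this family and all their minors.
Every uniform matroid is a minor of some $U_{n,2n}$.
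So the hardness follows from Lemma~\ref{lm:hardfour} or from Lemma~\ref{lm:harduniform}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The first statement is contained in Corollary~\ref{cor:spread}.
Suppose that the connected members of~$\MM$ have unbounded nullity, so that their duals have unbounded rank.
If the fundamental graphs of these duals contain arbitrarily long induced paths,
then $\MM$ contains all fans and Lemma~\ref{lm:hardfour} applies.

Otherwise, these graphs have bounded diameter.
Applying Lemma~\ref{lm:spider} with $Q$ equal to the basis,
we find induced spiders with arbitrarily many legs and with leaves in the basis.
By Lemma~\ref{lm:shorten}, we can shorten the legs to length one if the center is outside the basis,
and to length two if it is in the basis.
One of the two cases occurs for arbitrarily many legs.
By (F3), $\MM$ contains the column matroids of all programs \eqref{eq:subset} in the first case,
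and those of all programs \eqref{eq:incong} in the second.
Deciding the feasibility of either kind of program is \NP-hard.
\end{proof}

\end{document}
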